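\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\Rot}{\mathsf{R}}

\begin{document}
\title{Cooperative Localization of a Heterogeneous Measurement Swarm: A Short Convergence Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The convergence theorem for the cooperative localization (CL) estimator of Ze, Wang, Sun, Yan, Liu and L\"u is given a short, self-contained proof.
The estimator and the hypotheses are theirs: noise-free measurements, frames that differ in orientation by yaw only, known velocity bounds, a fixed weakly connected measurement graph with two-way communication, and full-rank recorded data for each pair of neighbors.
We show that the orientation estimator, the position estimator and the observers of the anchor's motion are instances of one tracking equation, which is settled by one elementary energy estimate.
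No Laplacian matrix and no external stability theorem is needed.
The argument also improves the original asymptotic conclusion to exponential convergence at an explicit rate.
\end{abstract}

\section{Introduction}
Cooperative localization (CL) allows a swarm without external positioning to work in the frame of one of its members, the anchor.
Each robot must recover its pose in that frame from what it senses and what its neighbors report.
When the robots carry different sensors, a link may provide a bearing, a distance or a relative position, and may do so in one direction only.

Many CL methods combine measurements of several neighbors, and so depend on a layered network~\cite{fang}, a leader--follower construction~\cite{tran2020} or a localizability condition~\cite{zhao2016}.
Ze \emph{et al.}~\cite{ze} instead use odometry to solve a relative localization (RL) problem on each link.
Their main result~\cite[Theorem~3]{ze} is that, if every link has recorded full-rank data, weak connectivity of the measurement graph is enough for all CL errors to tend to zero.

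The proof in~\cite{ze}, which is the only one we know, treats the three network components of the estimator by three arguments.
For the orientations, it introduces a block ``attitude Laplacian,'' proves that its anchored version is positive definite, and carries out a perturbed Lyapunov analysis.
For the positions, it quotes the positive definiteness of a second matrix and uses a cascade argument.
For the nonlinear observers of the anchor's motion, it imports convergence from~\cite{ze2023}.
It is natural to ask whether one argument can do all three jobs.

We show that it can.
Once each orientation estimate is multiplied by the inverse of the true orientation, and the true position is subtracted from each position estimate, both obey the equation of the observers, with the nonlinear gain set to zero and a decaying perturbation added.
Lemma~\ref{lem} handles this equation by differentiating the sum of squared differences across the edges.
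Theorem~\ref{thm:cl} then follows by substitution.
It has the hypotheses of~\cite[Theorem~3]{ze} and gives exponential convergence.

The individual tools are known.
The change of variables that turns orientation estimation into ordinary consensus is used by Lee and Ahn~\cite{lee} and by Tran and Ahn~\cite{tran2019}, for exactly known relative orientations.
The energy is the usual Lyapunov function for tracking a leader with a bounded unknown input~\cite{cao,li}, and exponentially shrinking boundary layers are analyzed in~\cite{zhao2013}.
From~\cite{ze} we keep the contraction argument for RL, the absorption of the perturbation at large times, and the final error decomposition.
The contribution here is the reduction of the whole network analysis to a single estimate.

\textbf{Notations:}
Vectors carry the Euclidean norm and inner product, and matrices the Frobenius ones.
The bound $f=O(e^{-\gamma t})$ means that $e^{\gamma t}\|f(t)\|$ is bounded on $t\ge0$; the constant may depend on the trajectory.
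For any real $c,s$, let
\[
\Rot(c,s)=\begin{bmatrix}c&-s&0\\ s&c&0\\ 0&0&1\end{bmatrix}.
\]
The Appendix matches our symbols with those of~\cite{ze}.

\section{Preliminaries and problem formulation}
\label{sec:model}
\subsection{Robot model}
The robots are numbered $0,\dots,N$, where $N\ge1$ and robot $0$ is the anchor.
Time starts at $0$.
Robot $i$ has a body frame $\Sigma_i$, whose initial placement is its odometry frame $\mathcal O_i$.
The orientations of any two frames differ by a yaw rotation.
Odometry provides the displacement $z_i\in\mathbb R^3$ and the yaw $\theta_i$ of $\Sigma_i$ in $\mathcal O_i$.
These are locally absolutely continuous, vanish at time $0$, and satisfy
\begin{equation}\label{speed}
\|\dot z_i\|\le v_{\max},\qquad |\dot\theta_i|\le w_{\max}
\end{equation}
with known bounds. We use \eqref{speed} only for $i=0$.
Put $B_i=\Rot(\cos\theta_i,\sin\theta_i)$.

Let $(p_i,R_i)$ be the constant, unknown pose of $\mathcal O_i$ in $\mathcal O_0$, so that $p_0=0$ and $R_0=I$.
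The initial pose of robot $i$ relative to robot $j$ is
\begin{equation}\label{compat}
q_{ij}=R_i^T(p_i-p_j),\quad Q_{ij}=R_j^TR_i=\Rot(c_{ij},s_{ij}).
\end{equation}
Their current relative position, expressed in $\mathcal O_i$, is
\begin{equation}\label{rel}
r_{ij}=q_{ij}+z_i-Q_{ij}^Tz_j .
\end{equation}

\subsection{Measurement and communication topologies}
The fixed directed graph $\mathcal G_m$ has an edge from $j$ to $i$ when robot $i$ measures the vector $B_i^Tr_{ij}$, its length or its direction.
Measurements are noise-free and are taken at the times $t_k=k\Delta t$.
Forgetting the directions gives the simple graph $\mathcal G_c$, along whose edges the robots communicate both ways.
We write $j\sim i$ for adjacency in $\mathcal G_c$.
Sums over $j\sim i$ include the anchor when it is a neighbor of $i$.

\begin{assumption}\label{a:conn}
The graph $\mathcal G_c$ is connected; equivalently, $\mathcal G_m$ is weakly connected.
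\end{assumption}

\subsection{Objectives of RL and CL}
In view of \eqref{rel}, RL amounts to estimating $(q_{ij},Q_{ij})$ for $j\sim i$.
In CL, each robot $i\ge1$ must estimate its current pose relative to the anchor,
\begin{equation}\label{target}
\begin{aligned}
p_{i0}^{\Sigma_i}&=B_i^T\big(R_i^T(p_i-z_0)+z_i\big),\\
R_{\Sigma_i}^{\Sigma_0}&=B_0^TR_iB_i .
\end{aligned}
\end{equation}

\section{Relative localization}
This section recalls the pairwise estimator of~\cite{ze} and bounds its error.

\subsection{Observation model}
Each ordered pair of neighbors $(i,j)$ has an unknown constant vector $\Theta$, data $(y_k,\Phi_k)$ computed from measurements, and a known locally Lipschitz map $H$, such that
\begin{equation}\label{model}
y_k=\Phi_k^T\Theta,\quad \|\Phi_k\|\le1,\quad (q_{ij},c_{ij},s_{ij})=H(\Theta).
\end{equation}
The proofs use nothing else about the sensors, and apply to any model of this form.

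For completeness, we recall why each sensor yields such a model.
Drop the subscript $ij$ and write $r_k=r(t_k)$.
By \eqref{rel}, $r_k$ is an affine function of $(q,c,s)$ whose coefficients are known from odometry.

\textbf{Case 1} (bearing): The vectors $\phi_k=r_k/\|r_k\|$ are known, and $q=d\phi_0$ with $d=\|r_0\|$. Take $\Theta=(d,c,s)$ and use
\[
(\phi_k\times\phi_{k+1})^T(2r_k-r_{k+1})=0 .
\]

\textbf{Case 2} (position): The vectors $r_k$ are known, and $q=r_0$. Take $\Theta=(c,s)$ and, with $u_\ell=z_\ell(t_{k+1})-z_\ell(t_k)$, use
\[
r_k^TQ^Tu_j=r_k^T(r_k+u_i-r_{k+1}).
\]

\textbf{Case 3} (distance): The numbers $\|r_k\|$ are known. Take $\Theta=(q,(Qq)_1,(Qq)_2,c,s)$, note that $(Qq)_3=q_3$, and use, at time $t_k$,
\begin{align*}
\|r_k\|^2={}&\|r_0\|^2+\|z_i\|^2+\|z_j\|^2\\
&+2z_i^Tq-2z_j^TQq-2z_j^TQz_i .
\end{align*}

Each identity has the form $\bar y_k=\Psi_k^T\Theta$ with known $\bar y_k$ and $\Psi_k$.
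Dividing by $\|\Psi_k\|+\kappa$, where $\kappa>0$, gives \eqref{model} with $H$ affine.
The same data serve the reversed pair, because $(q_{ji},c_{ji},s_{ji})=(-Qq,c,-s)$ is polynomial in $\Theta$.

\subsection{Adaptive relative localization}
The pair records $\varsigma$ samples and forms $\mathcal S_{ij}=\sum_{\ell=1}^{\varsigma}\Phi_\ell\Phi_\ell^T$.

\begin{assumption}\label{a:rank}
For every ordered pair of neighbors, $\mathcal S_{ij}$ is nonsingular.
\end{assumption}

The estimate of $\Theta$ stays fixed until the record is complete.
It then follows the law of~\cite{ze}, a form of concurrent learning~\cite{chowdhary}:
\begin{equation}\label{rl}
\begin{aligned}
\hat\Theta_{k+1}={}&\hat\Theta_k-\zeta_k\sum_{\ell=1}^{\varsigma}\Phi_\ell(\Phi_\ell^T\hat\Theta_k-y_\ell)\\
&-\zeta_k\Phi_k(\Phi_k^T\hat\Theta_k-y_k),
\end{aligned}
\end{equation}
where $\zeta_k=\lambda_{\min}(\mathcal S_{ij})/\big(\|\Phi_k\|^2+\lambda_{\max}(\mathcal S_{ij})\big)^2$.
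On $[t_k,t_{k+1})$, set $(\hat q_{ij},\hat c_{ij},\hat s_{ij})=H(\hat\Theta_k)$ and $\hat Q_{ij}=\Rot(\hat c_{ij},\hat s_{ij})$.
Define
\[
\sigma=\min_{j\sim i}\left(\frac{\lambda_{\min}(\mathcal S_{ij})}{1+\lambda_{\max}(\mathcal S_{ij})}\right)^2,
\]
the minimum being over all ordered pairs of neighbors.

\begin{theorem}[{cf.\ \cite[Theorem~1]{ze}}]\label{thm:rl}
Under \eqref{model} and Assumption~\ref{a:rank}, $\sigma>0$, and the errors $\hat q_{ij}-q_{ij}$ and $\hat Q_{ij}-Q_{ij}$ are $O(e^{-\sigma t/\Delta t})$.
\end{theorem}

\begin{proof}
Each $\mathcal S_{ij}$ is positive definite, so $\sigma>0$.
By \eqref{model}, the update \eqref{rl} multiplies $\hat\Theta_k-\Theta$ by the symmetric matrix $I-\zeta_k(\mathcal S_{ij}+\Phi_k\Phi_k^T)$.
Its eigenvalues lie in $[0,1-\sigma]$, because
\[
\zeta_k\lambda_{\min}(\mathcal S_{ij})\ge\sigma,\qquad
\zeta_k\big(\lambda_{\max}(\mathcal S_{ij})+\|\Phi_k\|^2\big)\le1 .
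\]
Hence $\hat\Theta_k-\Theta=O(e^{-\sigma k})$.
The claim follows since $H$ is Lipschitz near $\Theta$ and $\Rot$ is affine.
\end{proof}

\section{Integrated cooperative localization}
This section states the CL estimator of~\cite{ze} and proves its convergence.

\subsection{Cooperative localization estimator}
Robot $i\ge1$ evaluates \eqref{target} with estimates in place of the unknowns:
\begin{equation}\label{output}
\begin{aligned}
\hat p_{i0}^{\Sigma_i}&=B_i^T\big(\hat R_i^T(\hat p_i-\hat z_i)+z_i\big),\\
\hat R_{\Sigma_i}^{\Sigma_0}&=\hat B_i^T\hat R_iB_i .
\end{aligned}
\end{equation}
Here $\hat p_i$ and $\hat R_i=\Rot(\hat C_i,\hat S_i)$ estimate $p_i$ and $R_i$, while $\hat z_i$ and $\hat B_i=\Rot(\hat c_i,\hat s_i)$ estimate the \emph{anchor's} odometry $z_0$ and $B_0$.

\subsubsection{Distributed coupled estimator}
With $\hat R_0=I$ and $\hat p_0=0$, the updates for $i\ge1$ are
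\begin{align}
\dot{\hat R}_i&=\sum_{j\sim i}\big(\hat R_j\hat Q_{ij}-\hat R_i\big),\label{ori}\\
\dot{\hat p}_i&=\sum_{j\sim i}\big(\hat p_j-\hat p_i+M_{ij}\hat q_{ij}\big),\label{pos}
\end{align}
where $M_{i0}=\hat Q_{i0}$ and $M_{ij}=\hat R_i$ for $j\ne0$.
Since $\Rot(C,S)\Rot(c,s)=\Rot(cC-sS,\,sC+cS)$, equation \eqref{ori} is exactly the pair of scalar equations for $\hat C_i,\hat S_i$ in~\cite{ze}.

\subsubsection{Distributed observer}
Set $\hat z_0=z_0$, $\hat c_0=\cos\theta_0$ and $\hat s_0=\sin\theta_0$.
Fix $k_1,\alpha,\beta>0$ and let $\delta=\beta e^{-\alpha t}$.
For any family $x_0,\dots,x_N$, write
\[
e_i=\sum_{j\sim i}(x_i-x_j).
\]
For each of the three choices $(x,b)=(\hat z,v_{\max})$, $(\hat c,w_{\max})$ and $(\hat s,w_{\max})$, the update for $i\ge1$ is
\begin{equation}\label{obs}
\dot x_i=-k_1e_i-\frac{b\,e_i}{\sqrt{\|e_i\|^2+\delta}} .
\end{equation}

The right-hand sides of \eqref{ori}--\eqref{obs} are piecewise continuous in time.
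They are also globally Lipschitz in the state, uniformly on bounded time intervals.
Every initial state therefore gives a unique solution on $[0,\infty)$.

\subsection{Convergence analysis}
\subsubsection{Convergence of a common tracking equation}
The following perturbed form of \eqref{obs} will cover \eqref{ori} and \eqref{pos} as well.

\begin{lemma}\label{lem}
Let Assumption~\ref{a:conn} hold, and let $a>0$, $b\ge0$, $K\ge0$ and $0<\gamma<\min\{a/(2N^2),\alpha/4\}$.
Let $x_0,\dots,x_N$ be locally absolutely continuous functions from $[0,\infty)$ to a Euclidean space, and put $m=\max_i\|x_i-x_0\|$.
Suppose that, almost everywhere, $\|\dot x_0\|\le b$ and, for $i\ge1$,
\begin{equation}\label{track}
\begin{gathered}
\dot x_i=-ae_i-\frac{b\,e_i}{\sqrt{\|e_i\|^2+\delta}}+g_i,\\
\|g_i\|\le Ke^{-\gamma t}(1+m).
\end{gathered}
\end{equation}
Then $m=O(e^{-\gamma t})$.
\end{lemma}

\begin{proof}
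With $\{i,j\}$ ranging over the edges of $\mathcal G_c$, put
\[
V=\sum_{\{i,j\}}\|x_i-x_j\|^2,\qquad E=\sum_{i=1}^N\|e_i\|.
\]
For any $\xi_0,\dots,\xi_N$ with $\xi_0=0$, collecting terms by vertex gives
\begin{equation}\label{parts}
\sum_{\{i,j\}}\langle x_i-x_j,\xi_i-\xi_j\rangle=\sum_{i=1}^N\langle e_i,\xi_i\rangle .
\end{equation}
Taking $\xi_i=x_i-x_0$ shows that $V\le mE$.
Each vertex is joined to $0$ by a path with at most $N$ edges, and the Cauchy--Schwarz inequality along that path shows that $m^2\le NV$.
Together these give
\begin{equation}\label{poincare}
m\le NE,\qquad V\le NE^2 .
\end{equation}

Now take $\xi_i=\dot x_i-\dot x_0$, so that the left side of \eqref{parts} is $\dot V/2$.
The nonlinear term offsets the motion of $x_0$ up to $b\sqrt\delta$ per vertex, because $-\langle e_i,\dot x_0\rangle\le b\|e_i\|$ and, for $\rho\ge0$,
\[
\frac{\rho^2}{\sqrt{\rho^2+\delta}}
=\sqrt{\rho^2+\delta}-\frac{\delta}{\sqrt{\rho^2+\delta}}\ge\rho-\sqrt\delta .
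\]
Write $\varepsilon=Ke^{-\gamma t}$.
Using $\sum_{i\ge1}\|e_i\|^2\ge E^2/N$ and $m\le NE$, we obtain
\[
\tfrac12\dot V\le-\frac aNE^2+Nb\sqrt\delta+\varepsilon E+N\varepsilon E^2 .
\]
Here $\varepsilon E\le\frac{a}{4N}E^2+\frac Na\varepsilon^2$, and $N\varepsilon\le\frac a{4N}$ after some time $T$.
Both $\sqrt\delta$ and $\varepsilon^2$ are $O(e^{-2\gamma t})$.
By \eqref{poincare}, there is thus a constant $K'$ such that, for almost every $t\ge T$,
\[
\dot V\le-\frac aNE^2+K'e^{-2\gamma t}\le-\frac a{N^2}V+K'e^{-2\gamma t}.
\]
Multiply by $e^{at/N^2}$ and integrate from $T$.
Since $a/N^2>2\gamma$, this gives $V=O(e^{-2\gamma t})$, and $m^2\le NV$ finishes the proof.
\end{proof}

\subsubsection{Convergence of the CL estimator}
We can now prove the main result.

\begin{theorem}\label{thm:cl}
In the setting of Section~\ref{sec:model}, with observation model \eqref{model}, let Assumptions~\ref{a:conn} and~\ref{a:rank} hold.
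Run the estimator \eqref{rl}--\eqref{obs} from arbitrary initial estimates.
Then, for every $i\ge1$ and every $\gamma$ with
\begin{equation}\label{rate}
0<\gamma<\min\left\{\frac{\min\{1,k_1\}}{2N^2},\ \frac\alpha4,\ \frac{\sigma}{\Delta t}\right\},
\end{equation}
the errors $\hat p_{i0}^{\Sigma_i}-p_{i0}^{\Sigma_i}$ and $\hat R_{\Sigma_i}^{\Sigma_0}-R_{\Sigma_i}^{\Sigma_0}$ are $O(e^{-\gamma t})$.
In particular, they tend to zero.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:rl}, all RL errors are $O(e^{-\gamma t})$.

\emph{Anchor motion.}
Each observer \eqref{obs} is \eqref{track} with $a=k_1$ and $g_i=0$, and \eqref{speed} gives $\|\dot x_0\|\le b$.
By Lemma~\ref{lem}, $\hat z_i-z_0$ and $\hat B_i-B_0$ are $O(e^{-\gamma t})$.

\emph{Orientations.}
Put $x_i=\hat R_iR_i^T$, so that $x_0=I$.
Since $Q_{ij}R_i^T=R_j^T$ by \eqref{compat}, equation \eqref{ori} becomes
\[
\dot x_i=-e_i+\sum_{j\sim i}\hat R_j(\hat Q_{ij}-Q_{ij})R_i^T .
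\]
As $\|\hat R_j\|=\|x_j\|\le\sqrt3+m$, this is \eqref{track} with $a=1$ and $b=0$.
Hence $\hat R_i-R_i=(x_i-I)R_i=O(e^{-\gamma t})$.

\emph{Positions.}
Put $x_i=\hat p_i-p_i$, so that $x_0=0$.
Since $p_i-p_j=R_iq_{ij}$ by \eqref{compat}, equation \eqref{pos} becomes
\[
\dot x_i=-e_i+\sum_{j\sim i}\big(M_{ij}\hat q_{ij}-R_iq_{ij}\big).
\]
We have $M_{ij}-R_i=O(e^{-\gamma t})$, by the previous step if $j\ne0$ and by $Q_{i0}=R_i$ if $j=0$.
The sum is therefore $O(e^{-\gamma t})$, and this too is \eqref{track} with $a=1$ and $b=0$.
Hence $\hat p_i-p_i=O(e^{-\gamma t})$.

Finally, subtracting \eqref{target} from \eqref{output} gives
\begin{align*}
B_i\big(\hat p_{i0}^{\Sigma_i}-p_{i0}^{\Sigma_i}\big)
={}&\hat R_i^T\big((\hat p_i-p_i)-(\hat z_i-z_0)\big)\\
&+(\hat R_i-R_i)^T(p_i-z_0),\\
\big(\hat R_{\Sigma_i}^{\Sigma_0}-R_{\Sigma_i}^{\Sigma_0}\big)B_i^T
={}&(\hat B_i-B_0)^T\hat R_i+B_0^T(\hat R_i-R_i).
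\end{align*}
The matrices $B_i,B_0$ are orthogonal, $\hat R_i$ is bounded, and $\|z_0\|\le v_{\max}t$.
Both errors are thus $O((1+t)e^{-\gamma t})$.
Applying this with a slightly larger $\gamma$ in the open interval \eqref{rate} removes the factor $1+t$.
\end{proof}

\begin{remark}
The cosine and sine errors in~\cite[Theorem~3]{ze} are the $(1,1)$ and $(2,1)$ entries of $\hat R_{\Sigma_i}^{\Sigma_0}-R_{\Sigma_i}^{\Sigma_0}$, so Theorem~\ref{thm:cl} contains that result in full.
In particular, the anchor may travel arbitrarily far and may move at exactly $v_{\max}$ and $w_{\max}$.
The estimated matrices need not be orthogonal, and the two ends of an edge need not agree on their relative pose at any finite time.
\end{remark}

\begin{remark}
Lemma~\ref{lem} and the substitutions above take the place of Definition~1, Lemmas~1 and~2 and Theorem~2 of~\cite{ze}, together with the observer result quoted there from~\cite{ze2023}.
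The attitude Laplacian is unnecessary because the true relative rotations factor as $Q_{ij}=R_j^TR_i$.
The edge energy is used because its derivative pairs $\dot x_i$ with $e_i$, which suits the linear and the nonlinear feedback alike.
Connectivity enters only in the inequality $m^2\le NV$.
\end{remark}

\section{Conclusion}
The three network components of the CL estimator of~\cite{ze} satisfy one perturbed tracking equation.
A single energy estimate for it, together with the contraction of the pairwise estimator, proves the convergence theorem under its original hypotheses.
The same proof shows that the errors decay exponentially at every rate in \eqref{rate}; we have not tried to optimize that range.

\appendices
\section{Notation list}
Table~\ref{tab} allows the equations above to be compared with those of~\cite{ze}.
A sum over $j\sim i$ here combines the sum over $\mathcal N_i$ there with the term weighted by $\mu_i$.
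Moving the initial time $t_0$ to $0$ only rescales $\beta$.

\begin{table}[!h]
\caption{Correspondence of symbols}
\label{tab}
\centering
\footnotesize
\renewcommand{\arraystretch}{1.45}
\begin{tabular}{@{}lll@{}}
\toprule
\textbf{Here} & \textbf{In \cite{ze}} & \textbf{Meaning}\\
\midrule
$z_i,\ B_i$ & $z_i^{\mathcal O_i},\ R_{\Sigma_i}^{\mathcal O_i}$ & Odometry of robot $i$\\
$p_i,\ R_i$ & $p_{i0}^{\mathcal O_0}(t_0),\ R_{\mathcal O_i}^{\mathcal O_0}$ & Initial pose in $\mathcal O_0$\\
$q_{ij},\ Q_{ij}$ & $p_{ij}^{\mathcal O_i}(t_0),\ R_{\mathcal O_i}^{\mathcal O_j}$ & Initial pairwise pose\\
$\hat q_{ij},\ \hat Q_{ij}$ & $\hat q_{ij}^{\mathcal O_i},\ \hat Q_{\mathcal O_i}^{\mathcal O_j}$ & RL estimates\\
$\hat p_i,\ \hat R_i$ & $\hat p_i^{\mathcal O_0},\ \hat R_{\mathcal O_i}^{\mathcal O_0}$ & Coupled estimator\\
$\hat z_i,\ \hat B_i$ & $\hat z_i,\ \hat R_i$ & Observer of the anchor\\
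\bottomrule
\end{tabular}
\end{table}

\end{document}
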